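# Collapse of the Minimum Cut with Prior Information: a Tricritical Point near the Detection Threshold at Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum cut of a sparse, unweighted planted bisection graph when a fraction $\rho$ of the cluster labels is frozen and equipartition is not imposed. Let $\alpha$ and $\gamma$ be the connectivities within and across clusters, $d=\alpha+\gamma$ and $\lambda=(\alpha-\gamma)/\sqrt d$. For bounded $\lambda\ge0$ and large fixed $d$, we prove that there is a single critical fraction $\rho_c$, with $1-\rho_c$ of order $d^{-1/2}$. Above it the cavity equations of Allahverdyan, Ver Steeg and Galstyan are exact. Below it the cut spontaneously favours one label. This collapse is continuous for $\lambda\le\lambda_d$ and discontinuous for $\lambda>\lambda_d$, where $\lambda_d=1-0.844\ldots/\sqrt d+O(1/d)$. The tricritical point thus tends to $\lambda=1$, the Kesten–Stigum threshold of detection without prior information.

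---

When the classes of some nodes of a network are known, a basic way to classify the others is to cut as few edges as possible [1]. The result is the ground state of a ferromagnet with frozen spins, and it can be found by a maximum flow. In practice this cut may be degenerate, with nearly all unlabelled nodes on one side [2].

Allahverdyan, Ver Steeg and Galstyan [3] analysed this ferromagnet on the planted bisection graph by the cavity method. With frozen spins present they require equipartition only on average, and they close their equations by assuming that the two clusters are mirror images. They find that any $\rho>0$ removes the detection transition. Later studies of message passing with known labels found discontinuities in $\rho$, but only for more than two clusters [4,5]. Without labels, detection is possible exactly when $\lambda>1$, the Kesten–Stigum threshold [6,7].

Here we ask how much prior information keeps the ground state mirror symmetric, and how the symmetry is lost. For large $d$ and bounded $\lambda$ we answer both questions. The symmetry breaks at one value of $\rho$, and the order of this transition changes at one value $\lambda_d$. As $d\to\infty$, $\lambda_d$ tends to the Kesten–Stigum value $1$, although the unsupervised threshold of the cavity equations themselves tends to $\sqrt{\pi/2}$ [4].

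The closest rigorous work we know is [8]. It uses the same cavity recursion for the minimum bisection without labels, when $\alpha-\gamma$ exceeds a large multiple of $\sqrt{\alpha\ln\alpha}$. Our first step is a Bethe formula of the kind expected for random-field ferromagnets, which have no glassy phase [9]. Its proof adapts the cavity argument of [10] and adaptive interpolation [11]; see [12] for the locality of minimum cuts and [13] for a general Bethe bound. The large-degree limit is a mean-field random-field model, in which a bimodal field distribution is known to produce a first-order transition [14]. The contribution here is the phase diagram of the actual minimum cut, including the order of its transition at finite degree.

***Model.*** There are two clusters of $N$ nodes, with labels $\sigma_i=\pm1$. Pairs are joined independently, with probability $\alpha/N$ within a cluster and $\gamma/N$ across, where $\alpha\ge\gamma>0$. Each label is revealed independently with probability $\rho\in(0,1)$. The remaining nodes are *free*. Put
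$$r=1-\rho,\qquad \kappa=r\sqrt d .$$

A *ground state* is a vector $s\in\{\pm1\}^{2N}$ that agrees with the revealed labels and minimizes the number of edges $ij$ with $s_i\ne s_j$. Call the minimum $C_N$. The *verdict* $\omega_i$ is $\pm1$ if $s_i=\pm1$ in every ground state, and $0$ otherwise.

Let $x^N_\theta$ and $y^N_\theta$ be the fractions of cluster $\theta=\pm$ with verdicts $+1$ and $-1$. The *imbalance* $\mu_N$ and the *magnetization* $m_N$ are the averages of $\omega_i$ and of $\sigma_i\omega_i$ over free nodes. The latter measures the accuracy of the classification.

For $x,y\in[0,1]^2$ set
$$M=\begin{pmatrix}\alpha&\gamma\\ \gamma&\alpha\end{pmatrix},\qquad a=Mx,\qquad b=My .$$
Let $A_\theta,B_\theta$ be independent Poisson variables with means $a_\theta,b_\theta$, and let $X_\theta=A_\theta-B_\theta$. The cavity equations are
$$x_\theta=\rho\,1_{\theta=+}+r\,P(X_\theta>0),\qquad y_\theta=\rho\,1_{\theta=-}+r\,P(X_\theta<0). \tag{1}$$
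A solution has imbalance $\mu$ and magnetization $m$ defined by $E\operatorname{sgn}X_\theta=\mu+\theta m$. The *mirror-symmetric* solutions, those with $x_\theta=y_{-\theta}$, have $\mu=0$. For them (1) is the unweighted system of [3].

Write $\phi,\Phi$ for the standard normal density and distribution function, and
$$g(u,\lambda)=\Phi(u+\lambda)+\Phi(u-\lambda)-1 .$$
Limits of random quantities are in probability as $N\to\infty$, and "whp" means with probability tending to one.

**Theorem.** Fix $\lambda_0>1$. There are constants $d_0,\kappa_0,B$ with the following property. For each $d\ge d_0$ there is $\lambda_d\in(0,\lambda_0)$, and for each $\lambda\in[0,\lambda_0]$ there is $\kappa_c\in(0,\kappa_0)$, such that:

**(a)** If $\kappa<\kappa_c$, then $(x^N,y^N)$ converges to the unique mirror-symmetric solution of (1). Whp some ground state is an exact bisection, so imposing equipartition costs nothing.

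**(b)** If $\kappa_c<\kappa\le\kappa_0$, then $|\mu_N|\to\mu_*(\kappa)>0$. If $\kappa>\kappa_0$, then whp $|\mu_N|\ge1-B\kappa^{-1/2}\ge1/2$.

**(c)** As $\kappa\downarrow\kappa_c$,
- $\mu_*\asymp(\kappa-\kappa_c)^{1/2}$ if $\lambda<\lambda_d$;
- $\mu_*\asymp(\kappa-\kappa_c)^{1/4}$ if $\lambda=\lambda_d$;
- $\mu_*$ has a positive limit if $\lambda>\lambda_d$. In this case $\lim m_N$ jumps down as $\kappa$ increases through $\kappa_c$.

**(d)** As $d\to\infty$, uniformly in $\lambda\in[0,\lambda_0]$,
$$\lambda_d=1-\Big(\frac32-\frac{\Phi(-1)}{\phi(1)}\Big)\frac1{\sqrt d}+O(d^{-1}),\qquad 
\kappa_c=\inf_{u>0}\frac{u^2}{2\int_0^u g(w,\lambda)\,\mathrm dw}+O(d^{-1/2}).$$
The infimum equals $\sqrt{\pi/2}\,e^{\lambda^2/2}$ for $\lambda\le1$ and is strictly smaller for $\lambda>1$.

The critical fraction is $\rho_c=1-\kappa_c/\sqrt d$. To prove the theorem we first identify the solutions of (1) that the ground state selects, and then reduce their comparison to one variable.

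***Selection among cavity solutions.*** Define the Bethe energy
$$\Psi(x,y)=r\sum_\theta E\min(A_\theta,B_\theta)+\rho(b_++a_-)-x^{T}My .$$
The solutions of (1) form a compact set, nonempty by Brouwer's theorem. Let $\Psi_*$ be the minimum of $\Psi$ over this set, and call the minimizers *optimal*.

**Proposition.** For all $\alpha\ge\gamma>0$ and $0<\rho<1$, we have $C_N/N\to\Psi_*$, and the distance from $(x^N,y^N)$ to the optimal solutions tends to zero. If every optimal solution has $\mu=0$, then whp some ground state is an exact bisection.

The cut is submodular, so ground states are closed under coordinatewise maximum and minimum. The top ground state equals $+1$ exactly where $\omega\ge0$. The bottom one equals $-1$ exactly where $\omega\le0$.

A *$\pm$ link* at $i$ is an extra cost $1_{s_i\ne\pm1}$, the same as an edge to a revealed node of label $\pm$. We use three facts and their mirror images.

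1. A $+$ link at $i$ raises the minimum by $1_{\omega_i=-1}$. An edge $ij$ raises it by $1_{\omega_i\omega_j=-1}$, since in all other cases the top or the bottom state has $s_i=s_j$.
2. A $+$ link lowers no verdict. Indeed, if $s$ is an old ground state and $s'$ a new one, submodularity makes $s\wedge s'$ an old one and $s\vee s'$ a new one.
3. After a $-$ link is added at $i$, we have $\omega_i\ge0$ exactly when $\omega_i=+1$ held before. This is because the link lowers by one the integer (or infinite) difference between the minimal costs with $s_i=-1$ and $s_i=+1$.

**Lemma 1.** Adding a fixed number of links, of prescribed signs, at uniform nodes of prescribed clusters changes $o(N)$ verdicts in expectation.

*Proof.* Links at revealed nodes change no verdict. A $+$ link at a uniform free node of cluster $\theta$ can be realized as a random edge between such a node and a revealed $+$ node.

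Given the revealed set, the number of edges of this kind is binomial, whp with variance of order $N$. Given their number, their positions are uniform. Adding one therefore changes the law of the instance by $o(1)$ in total variation, and changes $E\sum_i\omega_i$ by $o(N)$.

By fact 2 all verdicts move in the same direction, so $o(N)$ of them change. The same holds for a $-$ link. Since the new instance is close in law to the old one, the argument can be repeated. ∎

**Lemma 2.** Under any subsequential limit law of $(x^N,y^N,C_N/N)$, almost surely $(x,y)$ solves (1) and the third coordinate equals $\Psi(x,y)$.

*Proof.* Remove a node $i$ of cluster $\theta$ from the graph $G$. Let $A$ and $B$ count its neighbours whose verdicts in $G-i$ are $+1$ and $-1$. Given $G-i$, these are asymptotically independent Poisson variables. Their means are $a_\theta$ and $b_\theta$, evaluated at the verdict fractions of $G-i$.

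Fixing $s_i=\pm1$ turns the edges at $i$ into $\pm$ links. Add these one at a time. By Lemma 1, which applies equally to $G-i$, each new endpoint whp still has its verdict from $G-i$. By fact 1 the added cost is whp $B$ for $s_i=+1$ and $A$ for $s_i=-1$. Thus $\omega_i=\operatorname{sgn}(A-B)$ whp when $i$ is free.

The ground states of $G$ come from one or both of the two linked instances. So all but $o(N)$ verdicts are the same in $G$ and $G-i$, and $\Theta=(x^N,y^N,C_N/N)$ changes by $o(1)$ when $i$ is removed. For bounded continuous $\psi$, exchangeability within the cluster gives
$$E[\psi(\Theta)x^N_\theta]=E[\psi(\Theta)1_{\omega_i=1}] .$$
The right side can be evaluated by conditioning on $G-i$. This yields the first equation of (1) almost surely in the limit, and the second follows likewise.

The top ground state cuts exactly the edges from $\{\omega=-1\}$ to $\{\omega\ge0\}$. Suppose $\omega_i=-1$, and for a given neighbour $j$ add the $-$ link at $j$ last. Fact 3 and Lemma 1 show that whp $\omega_j\ge0$ in $G$ exactly when $\omega_j=+1$ in $G-i$. Hence $A$ cut edges meet $i$. Degrees are uniformly integrable, so the same test-function argument identifies the third coordinate as
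$$\rho a_-+r\sum_\theta E[A_\theta1_{X_\theta<0}]=\rho a_-+r\sum_\theta a_\theta P(X_\theta\le-2). \tag{2}$$
This equals $\Psi$, because $E\min(A_\theta,B_\theta)=a_\theta P(X_\theta\le-2)+b_\theta P(X_\theta>0)$ and, by (1),
$$x^TMy=\rho b_++r\sum_\theta b_\theta P(X_\theta>0). \qquad ∎$$

**Lemma 3.** Every solution of (1) satisfies $\limsup EC_N/N\le\Psi(x,y)$.

*Proof.* Replacing the edge indicators by Poisson variables changes $EC_N$ by $O(1)$. Fix $\delta>0$, and let $\xi$ be uniform on $[0,1]^2$.

For $t\in[0,1]$ and $\beta\in[0,\infty)^2$, multiply all edge rates by $1-t$. Give each node of cluster $\theta$ a Poisson number of $+$ links with mean $ta_\theta$, and a Poisson number of $-$ links with mean $\beta_\theta+\delta\xi_\theta$. Let $NF(t,\beta)$ be the expected minimal cost, and let $\hat x,\hat y$ be the verdict fractions. Fact 1 gives
$$\nabla_\beta F=E\hat x,\qquad \partial_tF=E[a\cdot\hat y-\hat x^TM\hat y].$$
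Along a solution of $\dot\beta=M\,E\hat y$ with $\beta(0)=0$, we obtain
$$\frac{\mathrm d}{\mathrm dt}(F-x\cdot\beta)=-\sum_{\theta,\theta'}M_{\theta\theta'}\operatorname{Cov}(\hat x_\theta,\hat y_{\theta'}). \tag{3}$$

Let $\mathcal G$ record the edges, the revealed set and the $+$ links. The numbers of $-$ links can be generated as increasing functions of independent uniform variables, including $\xi$. By fact 2, $\hat x$ decreases and $\hat y$ increases in these variables. Harris's inequality makes the covariances given $\mathcal G$ nonpositive.

Moreover, $E[\hat x_\theta\mid\mathcal G]$ is $(\delta N)^{-1}$ times the difference between the conditional expected costs at $\xi_\theta=1$ and $\xi_\theta=0$. Each of these has variance $O(N)$ by the Efron–Stein inequality. Indeed, an edge or a link changes the cost by at most one, and revealing a node changes it by at most its number of edges and links. So (3) is at least $-O(\delta^{-1}N^{-1/2})$.

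At $t=1$ the nodes decouple. With $\beta=\beta(1)$, it follows that
$$\frac{EC_N}N\le r\sum_\theta E\min\big(A_\theta,\operatorname{Poi}(\beta_\theta)\big)+\rho(\beta_++a_-)-x\cdot\beta+2\delta+o(1).$$
The right side is a sum of concave functions of $\beta_+$ and $\beta_-$. By (1) their derivatives vanish at $\beta=b$. It is therefore at most $\Psi(x,y)+2\delta+o(1)$. Let $\delta\to0$. ∎

*Proof of the Proposition.* By Lemma 2 every limit of $C_N/N$ is almost surely at least $\Psi_*$. By Lemma 3 its mean is at most $\Psi_*$. This proves the first two claims.

Now suppose all optimal solutions have $\mu=0$, so that $\sum_i\omega_i=o(N)$. For a node with $\omega_i=0$, let $s^i$ be the highest ground state with $s_i=-1$. It is the top state after a $-$ link is added at $i$. By Lemma 1, for all but $o(N)$ such nodes it differs from the original top state in $o(N)$ places.

Successive minima of these $s^i$ descend, in steps of size $o(N)$, from the top state to within $o(N)$ of the bottom state. Along this chain, sum the spins of all nodes other than the free isolated ones. The sum starts above $-o(N)$ and ends below $o(N)$, so it is $o(N)$ at some step. Whp the free isolated nodes are a positive fraction of all nodes. Their spins can be set at no cost to make the total zero. ∎

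***Weak supervision.*** From here on $\lambda\in[0,\lambda_0]$ and $d$ is large. We use coordinates $(\mu,m,z_+,z_-)$ defined by
$$x_\theta-y_\theta=\rho\theta+r(\mu+\theta m),\qquad x_\theta+y_\theta=1-rz_\theta,$$
and put $u=\kappa\mu$. At a solution, $z_\theta=P(X_\theta=0)$. The variable $X_\theta$ has mean $t_\theta\sqrt d$ and variance $\nu_\theta d$, where
$$t_\theta=u+\theta\lambda\,[1-r(1-m)],\qquad \nu_\theta=1-r(\alpha z_\theta+\gamma z_{-\theta})/d. \tag{4}$$

Every solution has $z_\theta=O(d^{-1/2})$. To see this, let $\bar q\ge\rho>0$ be the average of $x_\theta+y_\theta$ over the two clusters. Then $\operatorname{Var}X_\theta\ge2\gamma\bar q\ge d\bar q/2$. By Fourier inversion, a Poisson difference of variance $V$ has atoms at most $e^{-V}I_0(V)$, which is at most $(1+cV)^{-1/2}$ for an absolute $c>0$. Therefore
$$1-\bar q\le\max_\theta z_\theta\le(1+cd\bar q/2)^{-1/2}.$$
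For $\bar q\le1/2$ we have $(1-\bar q)^{-2}\le1+6\bar q$, a contradiction when $d$ is large. So $\bar q>1/2$, and the claim follows.

Substituting $\min(A,B)=(A+B-|A-B|)/2$ and completing squares gives
$$\Psi=\rho(d-\alpha\rho)+\frac{\kappa^2}2(1+\mu^2)+\frac{r^2}2(\alpha-\gamma)m^2-\frac{r^2}4z^TMz-\frac r2\sum_\theta E|X_\theta| .$$
At a solution, $z^TMz=O(1)$ and $E|X_\theta|\le\sqrt d\,(\kappa|\mu|+\lambda+1)$. Hence
$$\Psi\ge\rho(d-\alpha\rho)+\frac{\kappa^2}2(1-|\mu|)^2-\kappa(\lambda+1)-O(1).$$

Setting every free spin to $+1$ costs $N\rho(d-\alpha\rho)+o(N)$. By the Proposition, optimal solutions therefore have $(1-|\mu|)^2=O(1/\kappa)$ for $\kappa\ge1$. This proves the second statement of (b), for a suitable $B$ and any $\kappa_0\ge\max(1,4B^2)$. We fix such a $\kappa_0$ with $\kappa_0>1+1/\phi(\lambda_0)$.

***Reduction to one order parameter.*** Now treat $(u,\kappa,\lambda)$ as independent variables in a fixed compact set with $\kappa\ge0$. Error terms below are uniform and also hold for every derivative of fixed order.

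For a Poisson difference $X$ with mean $t\sqrt d$ and variance $\nu d$, Fourier inversion gives
$$S(t,\nu):=E\operatorname{sgn}X=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu d(1-\cos\vartheta)}\sin(t\sqrt d\sin\vartheta)\cot\frac\vartheta2\,\mathrm d\vartheta,$$
$$Z(t,\nu):=P(X=0)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\nu d(1-\cos\vartheta)}\cos(t\sqrt d\sin\vartheta)\,\mathrm d\vartheta .$$
Put $\vartheta=\xi/\sqrt d$. For bounded $t$ and $\nu$ near $1$, the integrands and their derivatives in $(t,\nu)$ are dominated by a polynomial times $e^{-c\xi^2}$. Taylor expansion of the trigonometric functions of $\vartheta$ has relative errors $O(\xi^2/d)$. Thus
$$S=2\Phi(t/\sqrt\nu)-1+O(d^{-1}),\qquad Z=O(d^{-1/2}).$$

Write $S_\theta=S(t_\theta,\nu_\theta)$. Equations (1) become
$$m=\tfrac12(S_+-S_-),\qquad z_\theta=Z(t_\theta,\nu_\theta),\qquad u=\tfrac\kappa2(S_++S_-). \tag{5}$$
In (4), both $m$ and $z$ are multiplied by $r=\kappa/\sqrt d$. For given $u$, the first three equations therefore define a contraction of $[-1,1]\times[0,1]^2$ with constant $O(d^{-1/2})$. Its unique fixed point is smooth in $(u,\kappa,\lambda)$. Implicit differentiation gives
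$$z_\theta=O(d^{-1/2}),\qquad m=m_0(u)+O(d^{-1/2}),\qquad m_0(u)=\Phi(u+\lambda)-\Phi(u-\lambda).$$

Let $g_d(u)=(S_++S_-)/2$ at this fixed point. Then $|g_d|<1$ and
$$g_d(u)=g(u,\ell(u))+O(d^{-1}),\qquad \ell(u)=\lambda-\frac{\lambda\kappa}{\sqrt d}\,[1-m_0(u)]. \tag{6}$$
By uniqueness and mirror symmetry, $g_d$ is odd in $u$ and $m$ is even. For $0<\kappa\le\kappa_0$, the solutions of (1) correspond exactly to the roots of $u=\kappa g_d(u)$ in $[-\kappa_0,\kappa_0]$. The root $u=0$ is the only mirror-symmetric one.

Their energies obey an exact equal-area rule. Let $(x',y')$ denote the right sides of (1), and let a dot denote $\partial_u$ along the curve just constructed. Since $\partial_aE\min(A,B)=P(A<B)$,
$$\dot\Psi=(y'-y)^TM\dot x+(x'-x)^TM\dot y .$$
On the curve, $x'_\theta-x_\theta=-(y'_\theta-y_\theta)=\frac r2(g_d-\mu)$ for both $\theta$. Also $\sum_\theta(\dot x_\theta-\dot y_\theta)=2r/\kappa$. Hence $\dot\Psi=u-\kappa g_d(u)$, that is,
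$$\Psi(u)-\Psi(0)=\int_0^u w\,[1-h(w,\kappa)]\,\mathrm dw,\qquad h(u,\kappa)=\frac{\kappa g_d(u)}u . \tag{7}$$
Since $\dot\Psi>0$ at $u=\kappa_0$, the optimal solutions are exactly the minimizers of (7) on $[-\kappa_0,\kappa_0]$.

***Order of the transition.*** Dividing a smooth odd function by $u$ preserves our estimates, because $f(u)/u=\int_0^1f'(su)\,\mathrm ds$. So $h$ is smooth and even, and $h=\kappa g(u,\lambda)/u+O(d^{-1/2})$. In particular $\partial_\kappa h>0$.

Take the compact range of $\kappa$ large enough. Then $h(u,\kappa)=1$ defines a smooth even function $\kappa=k(u)$ on $|u|\le\kappa_0$, with
$$k=k_\infty+O(d^{-1/2}),\qquad k_\infty(u)=u/g(u,\lambda).$$
For $u>0$, the derivative $\dot\Psi$ has the sign of $k(u)-\kappa$. Also $k(\kappa_0)>\kappa_0>k(0)$, since $g_d<1$ and $k_\infty(0)=1/(2\phi(\lambda))$.

**Lemma 4.** For large $d$ there is $\lambda_d=1+O(d^{-1/2})$ with the following properties.
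- If $\lambda\le\lambda_d$, then $k'>0$ on $(0,\kappa_0]$. Near zero, $k(u)-k(0)\asymp u^2$ for $\lambda<\lambda_d$ and $k(u)-k(0)\asymp u^4$ for $\lambda=\lambda_d$.
- If $\lambda>\lambda_d$, then on $(0,\kappa_0]$ the function $k$ first strictly decreases and then strictly increases.

*Proof.* Let $p=k'/u$ and $p_\infty=k_\infty'/u$. We claim that $p_\infty'/u>0$ at every zero of $p_\infty$ with $u\ge0$. Direct computation gives
$$k_\infty'(u)=-\frac1{g(u)^2}\int_0^u wg''(w)\,\mathrm dw,$$
$$g''(w)=2\phi(w)e^{-\lambda^2/2}\cosh(\lambda w)\,[\lambda\tanh(\lambda w)-w].$$
For $\lambda\le1$, $g''$ is negative on $w>0$, so $p_\infty$ has no positive zero. For $\lambda>1$, $g''$ is first positive and then negative. At a positive zero of $p_\infty$ we must then have $g''<0$, so $p_\infty'=-g''/g^2>0$.

At the origin we use
$$g(u,\lambda)=2\phi(\lambda)\Big[u+\frac{\lambda^2-1}6u^3+\frac{\lambda^4-6\lambda^2+3}{120}u^5+\cdots\Big]. \tag{8}$$
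Thus $p_\infty(0)=(1-\lambda^2)/(6\phi(\lambda))$, which vanishes only at $\lambda=1$. There $k_\infty=k_\infty(0)(1+u^4/60+\cdots)$. This proves the claim.

By compactness, $p'/u>0$ at every zero of $p$ once $d$ is large. As a function of $u^2$, therefore, $p$ has at most one zero and crosses it upwards. Also $p(0)$, as a function of $\lambda$, has a single zero $\lambda_d=1+O(d^{-1/2})$, where it changes from positive to negative. Together with $k(\kappa_0)>k(0)$, these facts give all the assertions. ∎

*Proof of (a)–(c).* Suppose $\lambda\le\lambda_d$, and set $\kappa_c=k(0)$. For $\kappa\le\kappa_c$ the only minimizer of (7) is $0$. For $\kappa_c<\kappa\le\kappa_0$ the minimizers are $\pm k^{-1}(\kappa)$. Since $\mu=u/\kappa$, Lemma 4 gives the exponents $1/2$ and $1/4$.

Suppose $\lambda>\lambda_d$. For $\kappa\le\min k$ the only minimizer is $0$. For larger $\kappa$ the candidates are $0$ and $\pm u_2(\kappa)$, where $u_2$ inverts the increasing branch of $k$.

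The difference $\Psi(u_2)-\Psi(0)$ is positive at $\kappa=\min k$ and negative at $\kappa=k(0)$. It is strictly decreasing in $\kappa$, because $\partial_\kappa h>0$ and the integrand of (7) vanishes at $u_2$. It therefore has one zero $\kappa_c\in(\min k,k(0))$, where the minimizer jumps from $0$ to $\pm u_2(\kappa_c)\ne0$.

The magnetization falls at this jump. Indeed $\partial_um/u=m_0'(u)/u+O(d^{-1/2})$, which is negative on our compact set for $\lambda\ge1/2$.

In both cases the Proposition transfers these statements to the graph. ∎

*Proof of (d).* In both cases $\kappa_c$ is the value of $\kappa$ at which
$$\sup_{0<u\le\kappa_0}\frac2{u^2}\int_0^uw\,h(w,\kappa)\,\mathrm dw=1 .$$
Substituting $h=\kappa g/u+O(d^{-1/2})$ gives the stated formula with $u\le\kappa_0$. For $u>\kappa_0$ the ratio in (d) is at least $u/2>k_\infty(0)$, so larger $u$ do not matter.

For $\lambda\le1$, $g$ is concave on $u>0$, and the infimum is $1/g'(0)=\sqrt{\pi/2}\,e^{\lambda^2/2}$. For $\lambda>1$ it is smaller, by (8).

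Finally, $\lambda_d$ is where the $u^3$ coefficient of $g_d$ vanishes at $\kappa=k(0)$. We have $m_0(u)=1-2\Phi(-\lambda)-\lambda\phi(\lambda)u^2+O(u^4)$. By (6) and (8), the condition reads
$$\frac{\ell(0)^2-1}6+\frac{\lambda^3\kappa\phi(\lambda)}{\sqrt d}=O(d^{-1}).$$
Here $\lambda=1+O(d^{-1/2})$ and $\kappa=1/(2\phi(1))+O(d^{-1/2})$. So $\ell(0)=1-3/(2\sqrt d)+O(d^{-1})$. On the other hand, (6) gives $\ell(0)=\lambda-\Phi(-1)/(\phi(1)\sqrt d)+O(d^{-1})$. Equating the two proves (d). ∎

***Arbitrary degrees.*** Both phases occur whenever $d>1$ and $\alpha\ge\gamma>0$, although we have not determined the order of the transition in that generality.

If $rd<1$, the right side of (1) is a contraction in the norm $\max_\theta(|x_\theta|+|y_\theta|)$. Its unique fixed point is mirror symmetric.

As $\rho\to0$ we have $\Psi_*\le d\rho\to0$. By (2), any limit of optimal solutions then has $x=0$ or $y=0$. Both cannot vanish. Indeed, with $V_\theta=a_\theta+b_\theta$, equation (1) gives $x_\theta+y_\theta\ge rV_\theta e^{-V_\theta}$, and summing over $\theta$ gives $\max_\theta V_\theta\ge\ln(rd)$. So for small $\rho$ every optimal solution has $\mu\ne0$.

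***Discussion.*** Equation (6) explains the location of the tricritical point. In units of $\sqrt d$, the revealed neighbours of a free node exert a field distributed approximately as an equal mixture of $\mathcal N(\lambda,1)$ and $\mathcal N(-\lambda,1)$. The other free nodes add the uniform field $\kappa\mu$. The mixture is bimodal exactly when $\lambda>1$, and then a large imbalance becomes favourable before a small one does.

The Kesten–Stigum threshold is also reached when the signal equals the standard deviation of the noise. The agreement is only asymptotic: by (d), the tricritical point lies strictly below that threshold at large finite degree.

The jump can be severe. Evaluating the limiting formulas at $\lambda=2$ gives $\kappa_c\approx4.0$, where $m$ falls from about $0.95$ to about $0.03$. The symmetric solution remains a local minimum of (7) up to $\kappa\approx9.3$, so a local stability check of the equations of [3] would miss this transition.

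For fixed $\rho<1$ and bounded $\lambda$, part (b) and the inequality $|m|\le1-|\mu|$ give $m=O(d^{-1/4})$. At large degree the unconstrained minimum cut is then barely better than a guess.

*In conclusion*, for large $d$ and bounded $\lambda$, the mirror-symmetric equations describe the semi-supervised minimum cut above a single critical fraction of labels and fail below it. The failure changes from continuous to abrupt at a point that converges to the unsupervised detection threshold.

We have not treated unequal edge weights. Below $\rho_c$ we also make no claim about the problem with equipartition imposed exactly, which is no longer submodular. For $\lambda>1$ it would be interesting to know whether that constraint preserves the symmetric solution throughout $\kappa_c<\kappa<k(0)$.
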